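# Duality Theorems of Set Optimization without Properness

Claude

*Autonomous unpublished manuscript*

## Abstract

A convexlike set optimization problem with compact convex values is studied in normed spaces. Under Slater's condition, and for a separable constraint space, every minimal solution is shown to give a maximizer of a dual problem whose multipliers are linear operators into the completion of Kuroiwa's embedding space. For finitely many constraints and countably convexlike data, the multiplier can be chosen positive, and minimal solutions are characterized by saddle points.

## 1 Introduction

In set optimization the values of a set-valued objective map are compared as sets. Kuroiwa [10] considered the problem

$$\text{(SP)}\qquad \text{Minimize}\quad F(x)\qquad \text{subject to}\quad G(x)\cap(-K)\neq\emptyset$$

and embedded the values of $F$ in an ordered normed space $\mathcal V$. His strong duality theorem [10, Theorem 3.2] assumes convexlikeness and Slater's condition. It states that a *proper* solution gives a *weak* maximizer of a weak dual problem, for each member $T_a$ of a family of rank one multipliers.

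Later multiplier rules for (SP) also conclude weak minimality for the Lagrangian, see [8, Theorem 4.1], [11] and the comparison in [15]. Hamel and Löhne [6] prove strong duality for a different object, the infimum of all values in a complete lattice. In vector optimization, strong duality for efficient solutions is known for linear problems, where these solutions are proper, see [2]. Improper solutions have been treated by means of lexicographic orders [12]. Closest in aim to this paper is the work of García-Castaño and Melguizo Padial [4, 5] for the vector criterion. They replace linear multipliers by convex processes, and preserve minimality under further hypotheses, such as a bounded base for the graph of the process.

The purpose of this paper is to remove both "proper" and "weak" from Kuroiwa's theorem while keeping the multipliers linear. This cannot be done with multipliers into $\mathcal V$, even for a smooth problem with two variables. We show that it can be done in the completion of $\mathcal V$, by arbitrarily small perturbations of the operators $T_a$. Under Kuroiwa's other assumptions, for normed spaces and closed cones, we prove the following.

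- Every minimal solution gives a maximizer of the dual problem, provided that countably many continuous linear functionals separate the points of the constraint space (Theorem 3.2).
- The multiplier can be chosen positive if $K$ is a polyhedral cone in a finite-dimensional space and convexlikeness also holds in a countable form (Theorem 4.1). The latter condition holds for convex problems with finitely many variables and constraints, and for closed convex problems in Banach spaces.

In both results Slater's condition can be replaced by a stability condition which is also necessary.

Section 2 fixes the notation. Section 3 contains the embedding and the duality theorem, and Section 4 treats positive multipliers and saddle points. Section 5 shows that the completion and the three added assumptions cannot be dispensed with.

## 2 Set Optimization and Minimal Solutions

Throughout, $X$ is a nonempty set and $Y$, $Z$ are real normed spaces. We exclude the scalar case by assuming $\dim Z\ge2$. Let $K\subset Y$ be a closed convex cone, let $L\subset Z$ be a closed, solid, pointed convex cone, and fix $e\in\operatorname{int}L$. The positive dual cones are written $K^+$ and $L^+$. For $F:X\to2^Z$ and $G:X\to2^Y$ put

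$$\Gamma:=\{(x,y)\in X\times Y\mid y\in G(x)+K\},\qquad S:=\{x\in X\mid (x,0)\in\Gamma\}.$$

Thus $S$ is the feasible set of (SP). For nonempty $A,B\subset Z$ we write $A\le^l_LB$ if $B\subset A+L$.

**Definition 2.1** A point $x_0\in S$ is called

(i) a *minimal solution* if $x\in S$ and $F(x)\le^l_LF(x_0)$ imply $F(x_0)\le^l_LF(x)$;

(ii) *stable* if there is $c\ge0$ such that $(x,y)\in\Gamma$ and $F(x)+te\le^l_LF(x_0)$ imply $t\le c\|y\|$.

Condition (ii) is the analogue of Gale's bounded steepness condition [3]. The following are the first three assumptions of [10, Theorem 3.2], with the second written in terms of $\Gamma$.

(A1) Each $F(x)$ is nonempty, compact and convex.

(A2) For $(x_1,y_1),(x_2,y_2)\in\Gamma$ and $t\in(0,1)$ there is $x\in X$ with
$$(x,(1-t)y_1+ty_2)\in\Gamma,\qquad F(x)\le^l_L(1-t)F(x_1)+tF(x_2).$$

(A3) $G(x')$ meets $-\operatorname{int}K$ for some $x'\in X$.

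Assumption (A1) is in force from now on.

## 3 Embedding Theorem and Exact Duality Theorem

We first describe the embedding by support functions. Let

$$\Omega:=\{w\in L^+\mid\langle w,e\rangle=1\},$$

with the weak* topology. This set is convex, norm bounded and compact. It separates the points of $Z$, because $L$ is closed and pointed. In particular it has more than one point.

Let $\mathcal W:=C(\Omega)$, with the maximum norm, the pointwise order and the positive cone $\mathcal W_+$. For a Radon measure $\nu$ on $\Omega$ we write $\nu(g):=\int g\,d\nu$. For a nonempty compact convex set $A\subset Z$ put

$$\varphi(A)(w):=\min_{z\in A}\langle w,z\rangle,\qquad w\in\Omega,$$

and let $\mathcal V$ be the space of all differences $\varphi(A)-\varphi(B)$. The next theorem is known in substance [7, 10, 14].

**Theorem 3.1** *The map $\varphi$ is additive and positively homogeneous, and the following hold.*

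*(i) $A\le^l_LB$ if and only if $\varphi(A)\le\varphi(B)$.*

*(ii) Each element of $\mathcal V$ belongs to $\mathcal W$ and is Lipschitz for the norm of $Z^*$.*

*(iii) $\mathcal V$ is dense in $\mathcal W$.*

*Proof.* Additivity and homogeneity are clear. Part (i) follows by separation, since $A+L$ is closed and convex. The function $\varphi(A)$ has Lipschitz constant $\max_{z\in A}\|z\|$. Finite nets of $A$ show that it is a uniform limit of continuous functions, so (ii) holds. Finally, $\min(\varphi(A),\varphi(B))=\varphi(\operatorname{conv}(A\cup B))$, so $\mathcal V$ is a vector sublattice of $\mathcal W$. It contains the constants and separates points, and the Stone–Weierstrass theorem gives (iii). ∎

The class $[(A,B)]$ of [10] corresponds to $g=\varphi(A)-\varphi(B)$. Its norm in [10], formed with the unit ball of $Z$, is $\sup_\Omega|g(w)|/\|w\|$, which is equivalent to the maximum norm. Hence $\mathcal W$ is the completion of Kuroiwa's space.

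Write $f(x):=\varphi(F(x))$, and let $\mathcal L(Y,\mathcal W)$ be the space of bounded linear operators. An operator $T$ is *positive* if $T(K)\subset\mathcal W_+$. We use a dual problem of the type considered by Nakayama [13]:

$$\text{(SD)}\qquad\begin{array}{ll}\text{Maximize}& v\\ \text{subject to}& T\in\mathcal L(Y,\mathcal W),\ v\in\mathcal W,\\ &(x,y)\in\Gamma,\ f(x)+Ty\le v\ \Longrightarrow\ f(x)+Ty=v.\end{array}$$

A feasible pair $(T,v)$ is a *maximizer* if no feasible $(T',v')$ satisfies $v'\ge v$ and $v'\ne v$. For positive $T$, replacing $\Gamma$ by the graph $\operatorname{Gr}(G)$ does not change the constraint. Taking $y=0$ gives weak duality: if $(T,v)$ is feasible, $x\in S$ and $f(x)\le v$, then $f(x)=v$.

**Definition 3.1** Let $x_0\in S$. An operator $T\in\mathcal L(Y,\mathcal W)$ is called

(i) an *exact multiplier* at $x_0$ if $(T,f(x_0))$ is feasible for (SD);

(ii) a *weak multiplier* at $x_0$ if no $(x,y)\in\Gamma$ satisfies $f(x)+Ty<f(x_0)$ at all points of $\Omega$.

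An exact multiplier is a weak multiplier. If $T$ is exact at $x_0$, then weak duality shows that $x_0$ is a minimal solution and that $(T,f(x_0))$ is a maximizer of (SD).

Given $x_0\in S$, put $h_x:=f(x)-f(x_0)\in\mathcal V$ and

$$Q:=\{t(y,g)\in Y\times\mathcal W\mid t>0,\ \text{and } (x,y)\in\Gamma,\ g\ge h_x\text{ for some }x\}.$$

Under (A2), $Q$ is a convex cone containing $K\times\mathcal W_+$. If $x_0$ is minimal, then

$$(0,g)\in Q,\quad g\le0\quad\Longrightarrow\quad g=0.\tag{1}$$

Stability means that $\max_\Omega h_x\ge-c\|y\|$ for all $(x,y)\in\Gamma$.

**Lemma 3.1** *Assume (A1) and (A2), and let $x_0\in S$.*

*(i) If there is a weak multiplier at $x_0$, then $x_0$ is stable.*

*(ii) If $x_0$ is minimal and (A3) holds, then $x_0$ is stable.*

*(iii) If $x_0$ is stable, there are $y_0^*\in K^+$ and a Radon probability measure $\nu_0$ on $\Omega$ such that*

$$\langle y_0^*,y\rangle+\nu_0(g)\ge0\qquad\text{for all }(y,g)\in Q.\tag{2}$$

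*Proof.* (i) Take $c=\|T\|$, where $T$ is the weak multiplier.

(ii) Choose $y'\in G(x')$ and $\rho>0$ such that $-K$ contains the closed ball of radius $\rho$ about $y'$. Let $(x,y)\in\Gamma$ and $s:=\|y\|/\rho$. Then $y+sy'\in-K$, so $(0,h_x+sh_{x'})\in Q$. By (1), $\max(h_x+sh_{x'})\ge0$. Hence $c=\|h_{x'}\|/\rho$ will do.

(iii) The open convex cone $\{(y,g)\mid\max g+c\|y\|<0\}$ misses $Q$. So some continuous functional $(y_0^*,\nu_0)$ is negative on this cone and nonnegative on $Q$. The point $(0,-1)$ gives $\nu_0(1)>0$, and we normalize to $\nu_0(1)=1$. The inclusion $K\times\mathcal W_+\subset Q$ gives $y_0^*\in K^+$ and $\nu_0\ge0$. ∎

For a stable $x_0$ we fix such a pair and a point $w_0\in\operatorname{supp}\nu_0$. For $a\in\operatorname{int}L$ put

$$\frac1{\mu(a)}:=\int_\Omega\langle w,a\rangle\,d\nu_0(w),\qquad T_ay:=\langle y_0^*,y\rangle\,\mu(a)\,\varphi(\{a\}).\tag{3}$$

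Then $\mu>0$, the function $1/\mu$ is affine, and $\nu_0(T_ay)=\langle y_0^*,y\rangle$. By (2), each $T_a$ is a weak multiplier. This recovers the conclusion of [10] in the form of its Corollary 3.1, except that we allow $y_0^*=0$. That case must be allowed, as is seen from $X=Y=\mathbb R$, $K=\mathbb R_+$, $F(x)=\{x^2e\}$ and $G(x)=\{x-1\}$.

**Theorem 3.2** (Exact Duality Theorem) *Assume (A1) and (A2), and suppose that a countable subset of $Y^*$ separates the points of $Y$. Let $x_0$ be a stable minimal solution, for instance any minimal solution when (A3) holds. Then there is a compact operator $R\in\mathcal L(Y,\mathcal W)$ such that, for all $a\in\operatorname{int}L$ and $\varepsilon>0$, the operator $T:=T_a+\varepsilon R$ has the following properties.*

*(i) If $(x,y)\in\Gamma$ and $f(x)+Ty\le f(x_0)$, then $y=0$ and $f(x)=f(x_0)$.*

*(ii) $(T,f(x_0))$ is a maximizer of (SD).*

*Conversely, a point of $S$ which has an exact multiplier is a stable minimal solution.*

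The condition on $Y$ holds for separable spaces and for their duals.

*Proof.* Choose a sequence $(q_n)$ in the unit ball of $Y^*$ which separates points, and in which each term and its negative occur infinitely often. Take $p\in\Omega\setminus\{w_0\}$ and $z\in Z$ with $\langle p-w_0,z\rangle=1$, and put $s_n:=w_0+4^{-n}(p-w_0)$.

Let $\chi_n:\mathbb R\to[0,1]$ be continuous, equal to $1$ at $4^{-n}$, and zero outside $(4^{-n}/2,\,2\cdot4^{-n})$. Put $\psi_n(w):=\chi_n(\langle w-w_0,z\rangle)$ and

$$Ry:=\sum_{n\ge1}2^{-n}\langle q_n,y\rangle\bigl(\psi_n-\nu_0(\psi_n)\bigr).$$

The series converges in operator norm, so $R$ is compact. Moreover,

$$\nu_0(Ry)=0,\qquad (Ry)(s_n)-(Ry)(w_0)=2^{-n}\langle q_n,y\rangle.$$

Let $(x,y)\in\Gamma$ and suppose that $g:=h_x+Ty\le0$. By (2), $\nu_0(g)\ge0$. So $g$ vanishes on $\operatorname{supp}\nu_0$, and in particular at $w_0$. The function $h_x+T_ay$ is Lipschitz, so for some constant $M$ and all $n$,

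$$0\ge g(s_n)-g(w_0)\ge-M4^{-n}+\varepsilon2^{-n}\langle q_n,y\rangle.$$

Thus $\limsup_n\langle q_n,y\rangle\le0$, and the choice of $(q_n)$ gives $y=0$. Now (1) gives $h_x=0$. This proves (i), and (ii) follows. The converse follows from weak duality and Lemma 3.1(i). ∎

**Corollary 3.1** *Assume (A1)–(A3), let $Y$ be as in Theorem 3.2, and suppose that $f(S)+\mathcal W_+$ is closed. Then*

$$\{f(x_0)\mid x_0\text{ is a minimal solution of (SP)}\}=\{v\mid (T,v)\text{ is a maximizer of (SD) for some }T\}.$$

*Proof.* Theorem 3.2 gives one inclusion. Let $(T,v)$ be a maximizer. If $f(x)\le v$ for some $x\in S$, then $v=f(x)$ and $T$ is exact at $x$, so $x$ is minimal.

Otherwise $v+2\delta\notin f(S)+\mathcal W_+$ for some $\delta>0$. The convex set

$$\{(y,g)\mid (x,y)\in\Gamma,\ g\ge f(x)\text{ for some }x\}$$

then misses $(0,v+2\delta)$. By (A3), it has the interior point $(0,f(x')+1)$. So there is $(y^*,\nu)\ne0$ with $\langle y^*,y\rangle+\nu(g)\ge\nu(v+2\delta)$ on this set. Here $\nu\ge0$, and the interior point excludes $\nu=0$. Normalize to $\nu(1)=1$, and let $T'y$ be the constant function $\langle y^*,y\rangle$. Then $(T',v+\delta)$ is feasible, a contradiction. ∎

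## 4 Positive Multipliers and Saddle Point Theorem

The multiplier in Theorem 3.2 need not be positive. To obtain a positive one we use a countable form of (A2).

(A2′) For each sequence $(x_n,y_n)$ in $\Gamma$ there are $t_n>0$ with $\sum t_n=1$ and $(x,y)\in\Gamma$ such that $y=\sum t_ny_n$ and $f(x)\le\sum t_nf(x_n)$, both series converging in norm.

**Proposition 4.1** *Assume (A1). Let $X$ be a subset of a Banach space $E$, and let*

$$\mathcal E:=\{(x,y,z)\mid (x,y)\in\Gamma,\ z\in F(x)+L\}$$

*be convex. Then (A2) holds. Also (A2′) holds in each of the following cases:*

*a) $Y$ and $Z$ are complete, and $\mathcal E$ is closed in $E\times Y\times Z$;*

*b) $E$ and $Y$ are finite-dimensional.*

*Proof.* For (A2) take $x=(1-t)x_1+tx_2$. For (A2′) choose $t_n>0$ with sum $1$ such that

$$\sum t_n\Bigl(\|x_n\|+\|y_n\|+\max_{z\in F(x_n)}\|z\|\Bigr)<\infty,$$

and put $(x,y):=\sum t_n(x_n,y_n)$. Fix $w\in\Omega$, and let $z_n$ minimize $w$ on $F(x_n)$.

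In case a), $(x,y,\sum t_nz_n)\in\mathcal E$. Hence $(x,y)\in\Gamma$ and $f(x)(w)\le\sum t_nf(x_n)(w)$.

For case b), note that in finite dimensions a sum $\sum t_np_n$ lies in the convex hull of the points $p_n$. Otherwise it could be properly separated from that hull, which is impossible as all $t_n$ are positive. Apply this to the points $(x_n,y_n,\langle w,z_n\rangle)$ of the convex set $\{(\xi,\eta,\langle w,z\rangle)\mid(\xi,\eta,z)\in\mathcal E\}$. The same conclusion follows. ∎

**Theorem 4.1** (Positive Multiplier Theorem) *Assume (A1), (A2) and (A2′). Let $Y$ be finite-dimensional and $K$ polyhedral. Let $x_0$ be a stable minimal solution, for instance any minimal solution when (A3) holds. Then there are an integer $0\le r\le\dim Y$, functionals $y_1^*,\dots,y_r^*\in K^+$, and functions $\lambda_0\in\mathcal W$ and $\lambda_1,\dots,\lambda_r\in\mathcal W_+$ with the following property. For all $a\in\operatorname{int}L$ and $0<\varepsilon\le1$, the operator*

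$$Ty:=T_ay+\varepsilon\sum_{k=0}^r\langle y_k^*,y\rangle\lambda_k$$

*satisfies*

$$(x,y)\in\Gamma,\quad f(x)+Ty\le f(x_0)\quad\Longrightarrow\quad Ty=0,\quad f(x)=f(x_0).$$

*In particular $(T,f(x_0))$ is a maximizer of (SD). For each $a$, the operator $T$ is positive when $\varepsilon$ is small enough.*

The proof builds a decreasing chain of subspaces, in the spirit of facial reduction [1] and lexicographic separation [12]. To each subspace we attach a function made of peaks. The peaks are so high that they dominate Lipschitz terms, and so narrow that any Lipschitz function below them has a very small positive part.

*Proof.* **Step 1: a chain of subspaces.** Suppose that $k\ge1$ and that $y_0^*,\dots,y_{k-1}^*$ have been chosen. Put

$$Y_k:=\bigcap_{j<k}\ker y_j^*,$$

$$O_k:=\{w\in\Omega\mid g(w)<0\text{ for some }(y,g)\in Q\text{ with }y\in Y_k,\ g\le0\}.$$

The sets $O_k$ are open and decreasing. By (2), $O_1$ misses $\operatorname{supp}\nu_0$, so $w_0\notin O_k$. If $O_k=\emptyset$, we stop and put $r:=k-1$.

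Otherwise take $p_k\in O_k$, and let $w_k$ be the first point outside $O_k$ on the segment from $p_k$ to $w_0$. The half-open segment $(w_k,p_k]$ lies in $O_k$ and is $\sigma$-compact. It is therefore covered by countably many sets $\{h_x<0\}$, where $(x,y)\in\Gamma$, $y\in Y_k$ and $h_x\le0$. Applying (A2′) to these pairs, we obtain $\eta_k\in Y_k$ and $u_k\in\mathcal W_+$ with

$$(\eta_k,-u_k)\in Q,\qquad u_k>0\ \text{ on }(w_k,p_k].\tag{4}$$

By the definition of $O_k$, the function $u_k$ vanishes outside $O_k$.

Consider the convex cone

$$Q_k:=\{(y,g)\in Y_k\times\mathcal W\mid (y,gu_k)\in Q\}.$$

It contains $(K\cap Y_k)\times\mathcal W_+$ and $(\eta_k,-1)$. By (1), it does not contain $(0,-1)$.

We claim that some nonzero continuous functional $(\alpha,\nu_k)$ on $Y_k\times\mathcal W$ is nonnegative on $Q_k$. If the projection of $Q_k$ to $Y_k$ is not all of $Y_k$, it lies in a closed half-space, and we take $\nu_k=0$. Otherwise take a polytope $N$ which is a neighborhood of $0$ in $Y_k$. Considering its vertices, we find a constant $M$ with $N\times\{g\mid g\ge M\}\subset Q_k$. So $Q_k$ has an interior point and can be separated from $(0,-1)$. This proves the claim.

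We have $\nu_k\ge0$, $\alpha\ge0$ on $K\cap Y_k$, and $\alpha(\eta_k)\ge\nu_k(1)$. The last inequality shows that $\alpha\ne0$, since otherwise $\nu_k=0$ too. As $K$ is polyhedral, Farkas' lemma gives $(K\cap Y_k)^+=K^++Y_k^\perp$. Hence $\alpha$ extends to some $y_k^*\in K^+$, and

$$\langle y_k^*,y\rangle+\nu_k(g)\ge0\qquad\text{for all }(y,g)\in Q_k.\tag{5}$$

Now $\dim Y_{k+1}<\dim Y_k$, and $Y_k=\{0\}$ implies $O_k=\emptyset$ by (1). So the construction stops with $r\le\dim Y$.

**Step 2: the functions $\lambda_k$.** Take $p_0\in\Omega\setminus\{w_0\}$ and put $u_0:=1$. Since $Z$ is not a finite union of proper subspaces, there is $z\in Z$ with $\langle p_k-w_k,z\rangle\ne0$ for $0\le k\le r$. After rescaling $z$ and adding a multiple of $e$, the function $\ell(w):=\langle w,z\rangle$ maps $\Omega$ onto $[0,1]$.

For $0\le k\le r$ and $n\ge1$ choose $t_{kn}\in(0,1/n)$, and put

$$s_{kn}:=w_k+t_{kn}(p_k-w_k),\qquad c_{kn}:=\ell(s_{kn}).$$

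We require that the numbers $c_{kn}$ be distinct, that they differ from all $\ell(w_j)$, and that $\nu_k(\{\ell=c_{kn}\})=0$. This is possible, because each successive choice has to avoid only countably many values.

The numbers $c_{kn}$ accumulate only at the points $\ell(w_j)$. So we can choose $\delta_{kn}\in(0,1/4)$ such that the intervals $I_{kn}:=(c_{kn}-\delta_{kn},c_{kn}+\delta_{kn})$ are pairwise disjoint, contain no $\ell(w_j)$, and satisfy

$$\delta_{kn}\le u_k(s_{kn})/n,\qquad \nu_k(\ell^{-1}(I_{kn}))\le2^{-n-2}u_k(s_{kn}).$$

Put

$$U_{kn}:=\{w\in\Omega\mid\ell(w)\in I_{kn},\ u_k(w)>u_k(s_{kn})/2\},\qquad U_k:=\bigcup_nU_{kn}.$$

The sets $U_{kn}$ are pairwise disjoint open neighborhoods of the points $s_{kn}$, and none contains $w_0$. By construction,

$$\delta_{kn}\le\frac{2u_k}{n}\ \text{ on }U_{kn},\qquad\int_{U_k}\frac{d\nu_k}{u_k}\le\frac12.\tag{6}$$

Let $D$ be the norm diameter of $\Omega$. Then

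$$\text{each }w\in U_{kn}\text{ is within norm distance }4D\delta_{kn}\text{ of the boundary of }U_{kn}\text{ in }\Omega.\tag{7}$$

Indeed, take $p\in\Omega$ with $|\ell(p)-\ell(w)|\ge1/2$. The segment from $w$ to $w+4\delta_{kn}(p-w)$ lies in $\Omega$ and ends outside $U_{kn}$. Note also that, by disjointness, a boundary point of $U_{kn}$ belongs to none of the sets $U_j$.

Choose continuous $\psi_{kn}:\Omega\to[0,1]$, equal to $1$ at $s_{kn}$ and zero outside $U_{kn}$. Define

$$\lambda_0:=\gamma+\sum_n(-1)^n\sqrt{t_{0n}}\,\psi_{0n},\qquad\lambda_k:=\sum_n\sqrt{t_{kn}}\,\psi_{kn}\quad(1\le k\le r),$$

where the constant $\gamma$ is such that $\nu_0(\lambda_0)=0$. The series converge uniformly, because the sets $U_{kn}$ are disjoint and $t_{kn}\to0$. For $k\ge1$ we have $0\le\lambda_k\le1$, and $\nu_0(\lambda_k)=0$ because $U_k\subset O_1$.

The function $\varphi(\{a\})$ has a positive minimum. So $\mu(a)\varphi(\{a\})+\varepsilon\lambda_0\ge0$ for small $\varepsilon$, and then $T$ is positive.

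Now let $0<\varepsilon\le1$, and let $(x,y)\in\Gamma$ satisfy $h+Ty\le0$, where $h:=h_x$. Put $\beta_k:=\langle y_k^*,y\rangle$. We show by induction that all $\beta_k$ vanish.

**Step 3: $\beta_0=0$.** Put $g:=h+Ty\le0$. By (2), $\nu_0(g)=\nu_0(h)+\beta_0\ge0$, so $g(w_0)=0$. The functions $\lambda_1,\dots,\lambda_r$ vanish at $w_0$ and at all $s_{0n}$, and $h+T_ay$ is Lipschitz. Hence, for some $M_0$ and all $n$,

$$0\ge g(s_{0n})-g(w_0)\ge-M_0t_{0n}+\varepsilon\beta_0(-1)^n\sqrt{t_{0n}}.$$

Divide by $\sqrt{t_{0n}}$, and let $n\to\infty$ through even and through odd values. This gives $\beta_0=0$.

**Step 4: the inductive step.** Let $1\le k\le r$ and $\beta_0=\dots=\beta_{k-1}=0$. Then $y\in Y_k$ and

$$h\le-\varepsilon\sum_{j=k}^r\beta_j\lambda_j.\tag{8}$$

So $h\le0$ outside $U_k\cup\dots\cup U_r$, and in particular on the boundary of every $U_{jn}$. Write $h^+:=\max(h,0)$. Since $h$ is Lipschitz, (7) and (6) give a constant $M>0$ with

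$$h^+\le\frac Mn\,u_j\quad\text{on }U_{jn}\qquad(k\le j\le r,\ n\ge1).\tag{9}$$

By (4), the pair

$$\Bigl(y+M\sum_{j\ge k}\eta_j,\ \ h-M\sum_{j\ge k}u_j\Bigr)$$

belongs to $Q$. Its first component lies in $Y_k$, and its second is nonpositive by (9). As $w_k\notin O_k$, the second component vanishes at $w_k$. Therefore $h(w_k)\ge0$. Evaluating (8) at $s_{kn}$ and using the Lipschitz property again, we get

$$0\ge h(s_{kn})+\varepsilon\beta_k\sqrt{t_{kn}}\ge-M_1t_{kn}+\varepsilon\beta_k\sqrt{t_{kn}}$$

for some $M_1$ and all $n$. Thus $\beta_k\le0$.

For the opposite inequality, let $g_k:=h^+/u_k$ on $U_k$ and $g_k:=0$ elsewhere. The restriction of $g_k$ to one set $U_{kn}$, extended by zero, is continuous. Indeed, $u_k$ is bounded away from zero on $U_{kn}$, and $h^+$ vanishes on its boundary. By (9) these pieces tend to zero uniformly, so $g_k\in\mathcal W$.

By (9) we also have $h-M\sum_{j>k}u_j\le g_ku_k$ on $\Omega$. Hence

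$$\Bigl(y+M\sum_{j>k}\eta_j,\ g_k\Bigr)\in Q_k.$$

For $j>k$ we have $\langle y_k^*,\eta_j\rangle=0$. By (8), $h^+\le|\beta_k|$ on $U_k$. So (5) and (6) yield

$$0\le\beta_k+\nu_k(g_k)\le\beta_k+\tfrac12|\beta_k|.$$

Together with $\beta_k\le0$, this gives $\beta_k=0$.

**Step 5: conclusion.** We now have $Ty=0$, $y\in Y_{r+1}$ and $h\le0$. Since $O_{r+1}=\emptyset$, it follows that $h=0$. ∎

Let $\mathcal L_+$ be the set of positive operators in $\mathcal L(Y,\mathcal W)$. The next definition follows [10, Proposition 4.1], with this set of multipliers.

**Definition 4.1** (Saddle Point) A pair $(x_0,T_0)\in X\times\mathcal L_+$ is a *saddle point* if, for some $y_0\in G(x_0)$, the function $f(x_0)+T_0y_0$ is both

(i) a minimal element of $\{f(x)+T_0y\mid(x,y)\in\operatorname{Gr}(G)\}$, and

(ii) a maximal element of $\{f(x_0)+Ty_0\mid T\in\mathcal L_+\}$.

**Theorem 4.2** (Saddle Point Theorem) *Assume (A1), (A2) and (A2′). Let $Y$ be finite-dimensional and $K$ polyhedral. Then $x_0\in X$ is a stable minimal solution if and only if $(x_0,T_0)$ is a saddle point for some $T_0\in\mathcal L_+$. Under (A3), the word "stable" may be omitted.*

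*Proof.* Let $x_0$ be stable and minimal. Take a positive exact multiplier $T_0$ from Theorem 4.1, and take $y_0\in G(x_0)\cap(-K)$. Then $T_0y_0\le0$, so $T_0y_0=0$ by exactness, and (i) follows. Condition (ii) holds because $Ty_0\le0$ for all $T\in\mathcal L_+$.

Conversely, let $(x_0,T_0)$ be a saddle point. If $y_0\notin-K$, choose $y^*\in K^+$ with $\langle y^*,y_0\rangle>0$. Then $T_0+\langle y^*,\cdot\rangle1$ contradicts (ii). So $y_0\in-K$ and $x_0\in S$. Comparison with $T=0$ in (ii) gives $T_0y_0=0$. By (i) and positivity, $T_0$ is an exact multiplier. Hence $x_0$ is minimal, and it is stable by Lemma 3.1(i). The last assertion is Lemma 3.1(ii). ∎

## 5 Necessity of the Assumptions

In the two examples, $Y=\mathbb R$, $K=\mathbb R_+$, $Z=\mathbb R^2$, $L=\mathbb R^2_+$ and $e=(1,1)$. We identify $\Omega$ with $[0,1]$ by $w=(1-\tau,\tau)$. A multiplier has the form $Ty=y\lambda$ with $\lambda\in C[0,1]$.

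**Example 5.1** (The completion is needed) Let $X=\mathbb R^2$ and

$$F(s,t)=\bigl\{\bigl(((t^2-s)^+)^2,\ t\bigr)\bigr\},\qquad G(s,t)=\{s\}.$$

The data are convex and continuously differentiable, so (A1), (A2) and (A2′) hold, and so does (A3). The origin is a minimal solution, with value $0$. The Lagrangian is

$$(1-\tau)((t^2-s)^+)^2+\tau t+s\lambda(\tau).$$

Suppose that $\lambda$ has Lipschitz constant $M$, and let $\delta>0$ be small.

- If $\lambda(0)\le0$, the Lagrangian at $(\delta^2,-\delta)$ is at most $-\tau\delta(1-M\delta)$.
- If $\lambda(0)>0$, the Lagrangian at $(-\delta^2,-\delta)$ is at most $4\delta^4-\delta^2\lambda(0)-\tau\delta(1-M\delta)$.

In both cases it is nonpositive and not identically zero. So no exact multiplier takes its values in $\mathcal V$, and in particular none is induced by an operator into $Z$.

On the other hand, $\lambda(\tau)=\sqrt\tau$ is exact. If the Lagrangian is nonpositive, then $\tau=0$ gives $s\ge t^2$. Dividing by $\sqrt\tau$ and letting $\tau\to0$ gives $s\le0$. Hence $s=t=0$.

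**Example 5.2** ((A2′) cannot be omitted from Theorem 4.1) Let $X$ consist of $(0,0)$ and of all $(s,h)\in\mathbb R\times C^2[0,1]$ such that

- $h''\le2$, and $h\ge0$ on some interval $[0,\delta]$ with $\delta>0$;
- either $s>0$, or $h$ vanishes identically on no such interval.

This set is convex. For $(s,h)\in X$ the function $q(\tau):=h(\tau)-\tau^2$ is concave. Put $G(s,h)=\{s\}$ and

$$F(s,h)=\operatorname{conv}\bigl\{\bigl(q(\sigma)-\sigma q'(\sigma),\ q(\sigma)+(1-\sigma)q'(\sigma)\bigr)\bigm|0\le\sigma\le1\bigr\}.$$

Since $q$ is the minimum of its tangents, $f(s,h)=q$. So (A1) and (A2) hold, and the point $(-1,1)$ gives (A3). The origin is minimal, because it is the only point of $X$ with $s\le0$ and $h\le0$.

Let $\lambda\ge0$ be continuous. Suppose first that $\lambda=0$ on some $[0,\delta]$ with $0<\delta\le1$. Take $h=-M((\tau-\delta/2)^+)^3$ with $M$ large. Then $(1,h)\in X$, and $h+\lambda$ is nonpositive and nonzero.

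Otherwise a sum of small smooth bumps gives $h$ with $0\le h\le\lambda/2$ and $h''\le2$ which is positive at points accumulating at $0$. Then $(-1,h)\in X$, and $h-\lambda$ is nonpositive and nonzero. Thus the origin has no positive exact multiplier.

Finally we show that the assumptions on $Y$ and $K$ are sharp. The next lemma goes back to Klee [9]; a proof is included for completeness.

**Lemma 5.1** *Let $K$ be a closed convex cone in a finite-dimensional space. If $K+\mathbb Rk$ is closed for every $k\in K$, then $K$ is polyhedral.*

*Proof.* We use induction on the dimension of the space. If $K$ contains a line, we pass to the quotient by that line. So let $K\neq\{0\}$ be pointed, and let $k\in K\setminus\{0\}$.

The cone $K+\mathbb Rk$ contains a line. It satisfies the hypothesis, because $K+\mathbb Rk+\mathbb Rk'=K+\mathbb R(k+k')$ for $k'\in K$. Hence it is polyhedral. It is the cone generated by $K-k$, so its finitely many generators can be taken in $K-k$. It follows that $K$ coincides with a polyhedron near $k$. The extreme points of a compact base of $K$ therefore have no accumulation point, and so they are finite in number. ∎

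**Theorem 5.1** *Fix $Y,Z,K,L$ as in Section 2, with $K$ solid and pointed.*

*(i) Let $Z$ be separable. Every minimal solution of every problem satisfying (A1)–(A3) has an exact multiplier if and only if a countable subset of $Y^*$ separates the points of $Y$.*

*(ii) Let $Y$ be finite-dimensional. Every minimal solution of every problem satisfying (A1)–(A3) and (A2′) has a positive exact multiplier if and only if $K$ is polyhedral.*

*Proof.* Sufficiency is contained in Theorems 3.2 and 4.1. For necessity, fix $k_0\in\operatorname{int}K$. Since $\dim Z\ge2$, the cone $L$ has a boundary point $b\ne0$, and some $\bar w\in\Omega$ vanishes at $b$. The function $\varphi(\{b\})$ is nonnegative and nonzero.

(i) By Zorn's lemma, $K$ is contained in a maximal pointed convex cone $H$, and then $H\cup(-H)=Y$. Order $Y$ totally by $H$. Let $X$ be the convex cone of lexicographically nonnegative triples $(s,v,t)\in\mathbb R\times Y\times\mathbb R$, and put

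$$F(s,v,t)=\{se+tb\},\qquad G(s,v,t)=\{v\}.$$

Then (A1) and (A2) hold, and $(1,-k_0,0)$ gives (A3).

Suppose that $(s,v,t)$ is feasible and $se+tb\in-L$. Applying $\bar w$ gives $s=0$. Then $v\in H\cap(-K)=\{0\}$, and finally $t=0$. So the origin is minimal.

Let $T$ be exact at the origin. If $Tv=0$ for some $v\ne0$, we may assume $v\in H$, and then $(0,v,-1)$ contradicts exactness. So $T$ is injective. As $Z$ is separable, $\Omega$ has a countable dense subset. The functionals $y\mapsto(Ty)(w)$, with $w$ in this subset, separate the points of $Y$.

(ii) Suppose that $K$ is not polyhedral. By Lemma 5.1 there are $k\in K$ and $d\in\operatorname{cl}(K+\mathbb Rk)\setminus(K+\mathbb Rk)$. On $X=\mathbb R_+\times\mathbb R_+\times\mathbb R$ put

$$F(s,t,\sigma)=\{se-tb\},\qquad G(s,t,\sigma)=\{-sk_0-td+\sigma k\}.$$

Then (A1)–(A3) and (A2′) hold. If a feasible point satisfies $se-tb\in-L$, then $\bar w$ gives $s=0$. Thus $td\in K+\mathbb Rk$, and so $t=0$. Hence the origin is minimal.

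Let $T$ be a positive exact multiplier at the origin. The point $(0,0,-1)$ shows that $Tk=0$, so $Td\ge0$ by continuity. At $(0,1,0)$ the Lagrangian equals $-\varphi(\{b\})-Td$, which is nonpositive and nonzero. This is a contradiction. ∎

## References

[1] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.

[2] R. I. Boţ, S.-M. Grad and G. Wanka, Classical linear vector optimization duality revisited, arXiv:1005.1151.

[3] D. Gale, A geometric duality theorem with economic applications, *Rev. Econom. Stud.* 34 (1967), 19–24.

[4] F. García-Castaño and M. A. Melguizo Padial, A set-valued Lagrange theorem based on a process for convex vector programming, arXiv:2401.10161.

[5] F. García-Castaño and M. A. Melguizo Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

[6] A. H. Hamel and A. Löhne, Lagrange duality in set optimization, *J. Optim. Theory Appl.* 161 (2014), 368–397.

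[7] L. Hörmander, Sur la fonction d'appui des ensembles convexes dans un espace localement convexe, *Ark. Mat.* 3 (1955), 181–186.

[8] E. Hernández and L. Rodríguez-Marín, Lagrangian duality in set-valued optimization, *J. Optim. Theory Appl.* 134 (2007), 119–134.

[9] V. Klee, Some characterizations of convex polyhedra, *Acta Math.* 102 (1959), 79–107.

[10] D. Kuroiwa, Some duality theorems of set-valued optimization, *RIMS Kôkyûroku* 1079 (1999), 15–19.

[11] C. S. Lalitha and M. Dhingra, Approximate Lagrangian duality and saddle point optimality in set optimization, *RAIRO Oper. Res.* 51 (2017), 819–831.

[12] J.-E. Martínez-Legaz, Lexicographical order and duality in multiobjective programming, *European J. Oper. Res.* 33 (1988), 342–348.

[13] H. Nakayama, Geometric consideration of duality in vector optimization, *J. Optim. Theory Appl.* 44 (1984), 625–655.

[14] H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.* 3 (1952), 165–169.

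[15] C. Schrage, Remarks on Lagrange multiplier rules in set valued optimization, arXiv:1612.00255.
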